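\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{setspace}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\umu}{\overline{\mu}}

\begin{document}

\onehalfspacing

\title{The Optimal Rate of Uniform Convergence for Non-IID Machine Learning Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case rate of the uniform law of large numbers under sublinear expectation, on which learning with the max-mean loss is based. For loss classes whose branching dimension, a combinatorial parameter, is at most $D\geq1$, the rate is $n^{-1/(D+1)}$ up to a logarithmic factor. Thus, in contrast to Vapnik--Chervonenkis theory, the dimension enters the exponent. Each of the exponents $1/2,1/3,1/4,\dots$ occurs for a class of VC dimension at most two. The result gives nearly sharp bounds for max-mean learning and for regret in repeated games.
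\end{abstract}

\section{Introduction}

When samples are independent and identically distributed (i.i.d.), training losses converge to expected losses at the rate $n^{-1/2}$, uniformly over any class of finite VC dimension (see e.g. \cite{vc,dudley}). In applications, however, the law of a sample may drift and may react to earlier samples. Peng's sublinear expectation \cite{peng} describes such data by a set $\PP$ of laws: given the past, each sample is drawn from some member of $\PP$.

In \cite{xu2019}, Xu and Xuan used this theory and the estimator of Jin and Peng \cite{jin} to formulate regression without the i.i.d. assumption. The data are divided into $N$ groups, and one solves
\begin{equation}\label{maxmean}
\min_{f\in\F}\Phi(f),\qquad \Phi(f)=\max_{1\leq j\leq N}\frac1{n_j}\sum_{l=1}^{n_j}f(Z_{jl}),
\end{equation}
where $\F$ is the class of loss functions. In \cite{xu2025}, they studied a numerical method for \eqref{maxmean}. This leaves the statistical question of how much data is needed before a small training loss can be trusted. Since the minimizer depends on the data, one has to bound
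\begin{equation}\label{dev}
\Delta_n=\sup_{f\in\F}\Big(\inf_{P\in\PP}\int f\,dP-\frac1n\sum_{t=1}^nf(Z_t)\Big).
\end{equation}

For one function, the rate in Peng's law of large numbers is $n^{-1/2}$ \cite{fang,hu}. Martingale methods give the same rate for $\Delta_n$ when a class of indicators has finite Littlestone dimension \cite{rst,alon}. That condition already excludes half-lines, and beyond it these methods give no convergence.

In this paper, we show that if the branching dimension of $\F$ (Definition \ref{def}) is at most $D\geq1$, then for every $\PP$, with probability at least $1-\beta$,
$$\Delta_n\leq C_D\,\frac{\ln^4n}{n^{1/(D+1)}}+27\sqrt{\frac{\ln(1/\beta)}n}$$
(Theorem \ref{main}). For every $D$, we also construct a class for which $\Delta_n\geq n^{-1/(D+1)}/(4D)$ with probability at least $1/2$ under a suitable $\PP$ (Theorem \ref{lower}). This class has VC dimension at most two, and all laws in $\PP$ give each of its members the same mean. So the slow rate is caused by dependence alone. We then apply these results to problem \eqref{maxmean} and to repeated games.

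\section{Preliminaries}

Let $\PP$ be a nonempty set of probability measures on a measurable space $\Z$. Denote
$$Pf=\int f\,dP,\qquad \lmu(f)=\inf_{P\in\PP}Pf,\qquad \umu(f)=\sup_{P\in\PP}Pf.$$
A process $Z_1,Z_2,\dots$ is specified by probability kernels $P_t=P_t(Z_1,\dots,Z_{t-1};\cdot)$. Let $\QQ(\PP)$ be the set of laws of the processes whose kernels take values in $\PP$. The supremum of the expectations over $\QQ(\PP)$ is the usual model of an i.i.d. sequence under sublinear expectation.

We write $|u|$ for the length of a binary word $u$, and $u\preceq w$ if $u$ is a prefix of $w$. For a bit $b$, put $\bar b=1-b$. A class of $\{0,1\}$-valued functions is called \emph{binary}.

\begin{definition}\label{def}
A branching tree of depth $d$ for $\F$ consists of pairs $(z_u,a_u)\in\Z\times\mathbb R$ for $1\leq|u|\leq d$, and functions $f_w\in\F$ for $|w|=d$, such that

\textbf{(B1)} $f_w(z_u)\leq a_u$ whenever $u\preceq w$;

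\textbf{(B2)} for every $w$ and every $v$ with $|v|<d$, whether or not $v\preceq w$, there is a bit $b$ with $f_w(z_{vb})>a_{vb}$.

The branching dimension $\br(\F)$ is the supremum of the depths of such trees.
\end{definition}

Our hypotheses are the following.

\textbf{(H1)} $\F$ is a nonempty countable class of measurable functions $\Z\to[0,1]$.

\textbf{(H2)} $\br(\F)\leq D$ for an integer $D\geq1$.

Countability only serves to make suprema measurable. The symbol $C_D$ denotes a constant that depends only on $D$ and may change from line to line.

\begin{lemma}\label{basic}
(a) For a binary class, one may take all $a_u=0$, and the functions $f_w$ take both values at each $z_u$.

(b) The binary class of the functions $(z,a)\mapsto\mathbf 1\{f(z)>a\}$ on $\Z\times[0,1]$, $f\in\F$, has the same branching dimension as $\F$.

(c) A binary class $\G$ has VC dimension at most $2\br(\G)+1$.
\end{lemma}

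\begin{proof}
We have $f_w(z_{vb})\leq a_{vb}$ if $vb\preceq w$, and $f_w(z_{vb})>a_{vb}$ if $v\bar b\preceq w$. Hence $0\leq a_u<1$, which gives (a) and (b). If $2d$ points $x_{j,b}$, $1\leq j\leq d$, are shattered, take $z_{vb}=x_{|v|+1,b}$ and let $f_w(x_{j,b})=0$ exactly when $b=w_j$. This is a branching tree of depth $d$, which gives (c).
\end{proof}

By (c), the $\varepsilon$-net theorem \cite{hw} and the packing bound of \cite{haussler} take the following form.

\begin{lemma}[\cite{hw,haussler}]\label{vcfacts}
Let $\G$ be a binary class with $\br(\G)\leq D$, let $\lambda$ be a finitely supported probability measure, and let $0<\theta\leq1$.

(a) The support of $\lambda$ contains a set of at most $C_D\theta^{-1}\ln(2/\theta)$ points such that each $g\in\G$ with $\lambda g\geq\theta$ equals $1$ at one of them.

(b) There is a list of at most $C_D\theta^{-2D-1}$ members of $\G$, called centers, such that each $f\in\G$ satisfies $\lambda(f\neq g)\leq\theta$ for some center $g$.
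\end{lemma}

\begin{remark}
For a binary class, $\br$ is at most the Littlestone dimension, and it equals $0$ for the half-lines $(-\infty,a]$. Definition \ref{def} is a finite form of Shelah's tree property \cite{shelah}. It is also the $2$-Set Littlestone dimension of Raman, Subedi and Tewari \cite{raman} for constant predictors, maximized over subclasses. They bound regret through a different, scale-sensitive dimension, whose trees are indexed by probability measures. We will show that pairs of points already control all scales.
\end{remark}

\section{Algorithm}\label{secalg}

Suppose that at each step every member of a binary class suffers a loss with conditional probability at least $\alpha$. The main task is to bound the time for which some member can avoid all losses. In this section, we formulate a randomized algorithm that turns a long survival time into a labelled binary tree. It is a tool for the proofs.

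Fix $0<\alpha\leq1$ and a binary class $\G$ on a finite set $\Z$, with $\br(\G)\leq D$. Call $P$ \emph{admissible} if $Pg\geq\alpha$ for all $g\in\G$. Let the integer $K\leq C_D\alpha^{-1}\ln(2/\alpha)$ be the bound of Lemma \ref{vcfacts}(a) at accuracy $\alpha/2$. Put $d=D+1$, and let $M=2^m$ be the least power of two such that
\begin{equation}\label{param}
M\geq2R^D,\quad\text{where}\quad R=8Ks,\quad s=\lceil8\ln(1/\delta)\rceil,\quad\delta=(4M)^{-5d}.
\end{equation}
Note that $K\leq M$ and $m,d\leq s\leq C_Dm$. Let $H$ be the bound of Lemma \ref{vcfacts}(b) at accuracy $\theta=\delta/(8M^3)$. Put $\Sigma=H(2K+2)^{m+1}$, and let $\ell$ be the least integer with
\begin{equation}\label{ell}
\alpha\ell/8\geq1+64\ln(512\Sigma).
\end{equation}
By minimality, $M\leq C_D(Km)^D$, and so $m\leq C_D\ln(2/\alpha)$. Also $\ell\leq C_Dm^2/\alpha$. Hence
\begin{equation}\label{n0}
n_0:=(m+1)M\ell\leq C_D\,\alpha^{-D-1}\ln^{2D+3}(2/\alpha).
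\end{equation}

The letter $I$ denotes a dyadic subinterval of $\{1,\dots,M\}$, singletons included. There are fewer than $2M$ of them, and each $j$ lies in $m+1$. Divide the times $1,\dots,n_0$ into consecutive blocks $T_I$ of length $|I|\ell$, arranged in nondecreasing order of $\max I$. For $\omega\in\Z^{n_0}$, apply Lemma \ref{vcfacts}(a) to the empirical measure of the block $T_I$. We obtain points
$$z_I(\omega,1),\dots,z_I(\omega,K),$$
possibly repeated, which occur in that block and depend only on it. Every $g\in\G$ with at least $\alpha|T_I|/2$ losses in the block equals $1$ at one of them.

Let $Q$ be a law on $\Z^{n_0}$ with admissible kernels. Let $E$ be the set of $\omega$ for which some $f_\omega\in\G$ vanishes at all coordinates of $\omega$, and fix the choice of $f_\omega$. Words of length $M$ are called \emph{leaves}. A shorter word $v$ is a \emph{node} of \emph{level} $|v|+1$.

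\begin{algorithm}[H]
\caption{Growing the tree, when $Q(E)>1/2$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization.} Set $E_\emptyset=E$. Throughout, $\nu_u=Q(\,\cdot\mid E_u)$.
\For{$j=1,\dots,M$ and each node $v$ of level $j$}
\State Let $\lambda_v$ be the law of $z_I(\omega,i)$, where $\omega\sim\nu_v$ and, independently, $(I,i)$ is uniform subject to $j\in I$ and $1\leq i\leq K$.
\State By a fixed rule, choose centers $g^1,\dots,g^H$ for $\lambda_v$. Let $\kappa(\omega)$ be the first index $\kappa$ with $\lambda_v(f_\omega\neq g^{\kappa})\leq\theta$.
\State Draw $\omega^0,\omega^1$ independently from $\nu_v$.
\State For each $b$, set $\kappa_b=\kappa(\omega^b)$ and $g_b=g^{\kappa_b}$.
\State For each $b$ and $I\ni j$, let $c_b(I)$ be the least $i$ with $g_{\bar b}(z_I(\omega^b,i))=1$, or $0$ if there is none.
\State For each $b$ and $I\ni j$, set $y_b(I)=g_{\bar b}\big(z_I(\omega^b,c_{\bar b}(I))\big)$, or $0$ if $c_{\bar b}(I)=0$.
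\State Call $\sigma_b=(\kappa_b,c_b,y_b)$ the \emph{message} of $\omega^b$. Let $E_{vb}$ be the set of $\omega\in E_v$ that agree with $\omega^b$ on all $T_I$ with $\max I\leq j$ and that yield the message $\sigma_b$ when $\sigma_{\bar b}$ is held fixed.
\EndFor
\State For each leaf $w$, draw $\omega_w\sim\nu_w$. Set $f_w=f_{\omega_w}$ and $z_I(w,i)=z_I(\omega_w,i)$.
\end{algorithmic}
\end{algorithm}

All draws use fresh randomness, and a message takes at most $\Sigma$ values. By construction,
\begin{equation}\label{own}
f_w(z_I(w,i))=0,\quad\text{and $z_I(w,i)$ depends only on the first $\max I$ letters of $w$.}
\end{equation}

A node $v$ of level $j$ receives an \emph{$I$-label} for each $I\ni j$. The label is \emph{blank} if $c_0(I)c_1(I)=0$. Otherwise, if $y_b(I)=1$ for some $b$, we choose such a $b$ and give the \emph{symmetric} label $(c_{\bar b}(I),c_{\bar b}(I))$. In the remaining case $c_0(I)\neq c_1(I)$, and we give the \emph{asymmetric} label $(c_0(I),c_1(I))$.

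Leaves $w^0\succeq v0$ and $w^1\succeq v1$ form a \emph{regular pair} if, for both $b$, the function $f_{w^{\bar b}}$ agrees with the center $g_{\bar b}$ of node $v$ at all points $z_I(w^b,i)$ with $I\ni j$. Suppose that $w\succeq vb$ and $w'\succeq v\bar b$ form a regular pair, and that $v$ has $I$-label $(i_0,i_1)$. Since $\omega_w\in E_{vb}$, we have that
\begin{equation}\label{label}
f_{w'}(z_I(w,i_b))=1,\qquad\text{and}\qquad f_{w'}(z_I(w,i_{\bar b}))=0\ \text{ if }i_0\neq i_1.
\end{equation}

The \emph{density in $u$} of a set of leaves is the fraction of the leaves extending $u$ that belong to the set. If $u$ is omitted, it is the empty word. A leaf $w$ is \emph{typical} if

\textbf{(T1)} whenever $vb\preceq w$, the leaves that do not form a regular pair with $w$ have density at most $\delta$ in $v\bar b$;

\textbf{(T2)} at most $M/4$ of the nodes $v\preceq w$ have a blank label.

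\begin{remark}
Replacing functions by centers is the idea of the regularity lemma for bounded VC dimension \cite{ls}. The messages form a two-party communication protocol, and we will use the rectangle property of such protocols.
\end{remark}

\section{Convergence Analysis}

In this section, we first bound the survival time (Theorem \ref{survival}), keeping the notation of Section \ref{secalg}. We then pass from zero training loss to arbitrary training loss by chaining (Theorem \ref{main}), and finally prove the lower bound.

\begin{theorem}\label{typical}
If $Q(E)>1/2$, then for some outcome of Algorithm \ref{alg} at least half of the leaves are typical.
\end{theorem}

\begin{proof}
It suffices to show that a fixed leaf $w$ violates each of (T1) and (T2) with probability at most $1/4$.

At a node $v$, the pairs $(\omega^0,\omega^1)$ that yield given messages and given blocks $T_I$, $\max I\leq j$, form the rectangle $E_{v0}\times E_{v1}$. Conditionally on these data, the pair therefore has law $\nu_{v0}\otimes\nu_{v1}$. By induction from the leaves, if $w\succeq vb$ and $w'\succeq v\bar b$, then given $E_v$ the pair $(\omega_w,\omega_{w'})$ has law $\nu_v\otimes\nu_v$. Moreover $g_{\bar b}=g^{\kappa(\omega_{w'})}$ and $g_b=g^{\kappa(\omega_w)}$. By the definition of $\lambda_v$, the pair fails to be regular with probability at most $2(m+1)K\theta\leq2M^2\theta$. By Markov's inequality at each of the $M$ levels, (T1) fails with probability at most $2M^3\theta/\delta=1/4$.

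The rectangle property also lets us generate the sets and messages along $w$ in another way. Draw one $\omega\sim\nu_\emptyset$ and use it as $\omega^{w_j}$ at every level $j$. Draw its partner from the current $\nu_v$ by means of an independent seed. Let $\gamma_j$ be the center of the partner at level $j$.

Fix the seeds, and fix one of the at most $\Sigma^M$ candidates for the sequence of messages of $\omega$. From $E_v$, the seed and the candidate, we can compute the partner and its message. Together with the blocks of $\omega$ with $\max I\leq j$, these determine the next set. Hence $\gamma_j$ becomes a function of the blocks with $\max I<j$. Where the computation reaches a null set, we let $\gamma_j$ be a fixed member of $\G$. Thus $\gamma_j$ is defined on all of $\Z^{n_0}$, and it is determined before any block $T_I$ with $j\in I$ begins.

Say that $I$ is \emph{missed} if some $\gamma_j$ with $j\in I$ has fewer than $\alpha|T_I|/2$ losses in $T_I$. Under $Q$, by the Chernoff bound, the conditional probability of this given the earlier blocks is at most
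$$|I|e^{-\alpha\ell|I|/8}\leq e^{-(\alpha\ell/8-1)|I|}.$$
There are at most $4^M$ families of intervals. Take a union bound over the families and the candidates, and condition on $E$. By \eqref{ell}, the missed intervals of the actual run have total length at least $M/64$ with probability at most
$$2\,\Sigma^M4^Me^{-(\alpha\ell/8-1)M/64}\leq1/64.$$
If $c_{w_j}(I)=0$ at level $j$, then $I$ is missed. So the expected number of levels at which this happens for some $I$ is at most $M/32$. Given $E_v$, the two draws play symmetric roles, so the same bound holds for $c_{1-w_j}$. The expected number of nodes on $w$ with a blank label is thus at most $M/16$, and Markov's inequality finishes the proof.
\end{proof}

Fix such an outcome, and put $p_e=(4M)^{e-4d}$ for $0\leq e\leq d$. Note that $2^d\delta\leq p_0$ and $2\delta<p_0$. The next two lemmas turn a property of single paths into a subtree.

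\begin{lemma}\label{split}
Let $r\geq s$, let $S$ be a set of nodes extending $u$, and let $A$ be a set of leaves extending $u$, with density $p\geq p_0$ in $u$. Suppose that each $w\in A$ passes through at least $r$ nodes of $S$, and declares all but at most $r/4$ of them acceptable. Then there is $v\in S$ such that the leaves of $A$ accepting $v$ have density at least $p/(2M)$ in both $v0$ and $v1$.
\end{lemma}

\begin{proof}
Otherwise, choose for each $v\in S$ a child in which this density is smaller, and call it light. Summing over the levels, the leaves of $A$ that move from some accepted node to its light child have density at most $p/2$ in $u$. Every other leaf of $A$ moves to the light child at no more than $r/4$ of its first $r$ nodes in $S$. For a uniformly random leaf, these moves are fair coin tosses. By Hoeffding's inequality, such leaves have density at most $e^{-r/8}\leq\delta<p/2$, a contradiction.
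\end{proof}

An \emph{embedding of depth $e$} is a map $\phi$ that sends words of length less than $e$ to nodes and words of length $e$ to leaves, such that $\phi(x)b\preceq\phi(xb)$ and any two of its leaves form a regular pair.

\begin{lemma}\label{embed}
Let $0\leq e\leq d$, and let $S_1,\dots,S_e$ be sets of nodes extending $u$, with all levels in $S_i$ smaller than all levels in $S_{i+1}$. Let $A$ be a set of typical leaves extending $u$, with density at least $p_e$ in $u$. If each leaf of $A$ passes through at least $s$ nodes of each $S_i$, then there is an embedding of depth $e$ with leaves in $A$ and with $\phi(x)\in S_{|x|+1}$ for $|x|<e$.
\end{lemma}

\begin{proof}
For $e=0$, take any leaf of $A$. For $e\geq1$, Lemma \ref{split}, with all nodes accepted, gives $v\in S_1$ such that $A$ has density at least $2p_{e-1}$ in both children. By induction, choose an embedding of depth $e-1$ in $v0$. Delete the leaves in $v1$ that fail to form a regular pair with one of its leaves. By (T1), this removes density at most $2^d\delta\leq p_{e-1}$. Choose an embedding of depth $e-1$ among the remaining leaves of $A$ in $v1$, and join the two at $v$.
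\end{proof}

Labels have $K^2$ possible values. The next proof shows that asymmetric labels are rare, so that each unit of depth costs only a factor of about $K$. This is what gives the exact exponent.

\begin{theorem}\label{survival}
For every law $Q$ with admissible kernels, $Q(E)\leq1/2$.
\end{theorem}

\begin{proof}
Suppose not, and take the outcome given by Theorem \ref{typical}. We construct a branching tree of depth $d=D+1$, which is a contradiction. Call a leaf \emph{ordered} if, for some $I$, it passes through $ds$ nodes with the same asymmetric $I$-label.

\emph{Case 1. The typical ordered leaves have density at least $1/4$.}
For each of them, record $I$, the label $(i_0,i_1)$, and $d-1$ levels that cut the $ds$ nodes into consecutive groups of $s$. There are at most $2M^{d+2}$ records, so one is shared by a set of density at least $p_d$. Lemma \ref{embed} gives an embedding of depth $d$ all of whose nodes have $I$-label $(i_0,i_1)$. List its leaves in lexicographic order as $w^1,\dots,w^{2^d}$. By \eqref{own} and \eqref{label},
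$$f_{w^{k'}}(z_I(w^k,i_0))=\mathbf 1\{k'>k\},\qquad f_{w^{k'}}(z_I(w^k,i_1))=\mathbf 1\{k'<k\}.$$
For $|x|<d$, let $w^k$ be the last of these leaves that extends $\phi(x)0$. Put $z_{x0}=z_I(w^k,i_0)$ and $z_{x1}=z_I(w^{k+1},i_1)$. Then (B1) and (B2) hold for the functions $f_{\phi(y)}$, $|y|=d$.

\emph{Case 2. The typical leaves that are not ordered have density at least $1/4$.}
We proceed in three steps.

\emph{Step 1: one path.} Let $w$ be such a leaf, and identify its nodes with their levels. For each $I$, fewer than $dsK^2$ of them have an asymmetric $I$-label. Call $I$ long if $|I|\geq R^2$. There are at most $2M/R^2$ long intervals. Hence at most $2MdsK^2/R^2\leq M/4$ levels have an asymmetric label for some long interval. By (T2), there is a set $B_d$ of at least $M/2\geq R^{d-1}$ levels that have no blank label and have symmetric labels for all long intervals containing them. Put $I_d=\{1,\dots,M\}$.

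For $k=d,d-1,\dots,3$, suppose that $B_k\subset I_k\cap B_d$ and $|B_k|\geq R^{k-1}$. Then $I_k$ is long, so at least $R^{k-1}/K=8sR^{k-2}$ levels of $B_k$ share an $I_k$-label $(q_k,q_k)$. Set aside the last $s$ of them. The part of $I_k$ before these $s$ levels is a union of at most $m\leq s$ dyadic intervals. One of them, $I_{k-1}$, contains a set $B_{k-1}$ of at least $R^{k-2}$ of the other levels with this label. We end with $B_2\subset I_2$ and $|B_2|\geq R$.

\emph{Step 2: an embedding.} There are at most $(2M^2)^{d-2}$ choices of the intervals $I_k$ and the indices $q_k$. One choice is therefore shared by a set $A$ of density at least $p_d$. Define sets of nodes as follows.
\begin{itemize}
\item $S_2$ consists of the nodes with level in $I_2$, no blank label, and $I_k$-label $(q_k,q_k)$ for all $3\leq k\leq d$.
\item For $3\leq i\leq d$, $S_i$ consists of the nodes with level in $(\max I_{i-1},\max I_i]$ and $I_k$-label $(q_k,q_k)$ for all $i\leq k\leq d$.
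\end{itemize}
Each $w\in A$ passes through at least $R$ nodes of $S_2$ and at least $s$ nodes of every other $S_i$.

Let $v\in S_2$ and $vb\preceq w$. Let $w$ accept $v$ if it later passes through $s$ nodes of $S_2$ whose $I_2$-label has the same coordinate $b$ as that of $v$. For each $b$ and each value of this coordinate, at most $s$ nodes are rejected. So $w$ rejects at most $2Ks=R/4$ nodes. Lemma \ref{split} with $r=R$ gives $v\in S_2$ whose accepting leaves have density at least $2p_{d-1}$ in both children.

Let $S_2^b$ consist of the nodes of $S_2$ that extend $vb$ and whose $I_2$-label has the same coordinate $b$ as that of $v$. Apply Lemma \ref{embed} to the accepting leaves in $v0$, with the sets $S_2^0,S_3,\dots,S_d$ restricted to extensions of $v0$. Delete the irregular partners as in the proof of that lemma, and apply it in $v1$ with $S_2^1,S_3,\dots,S_d$. Joining the results at $v$, we obtain an embedding $\phi$ of depth $d$.

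\emph{Step 3: the branching tree.} Let $I_1$ be the singleton containing the level of $v$. For a word $x$ of length $k-1<d$, let $(i_0,i_1)$ be the $I_k$-label of $\phi(x)$, and put
$$z_{xb}=z_{I_k}(\phi(y),i_b),\qquad\text{where }xb\preceq y,\ |y|=d.$$
If $k<d$, the node $\phi(xb)$ has level greater than $\max I_k$. So by \eqref{own}, the point does not depend on $y$, and (B1) holds for the functions $f_{\phi(y)}$.

To check (B2), take any $y$ of length $d$, and let $x'$ be the longest common prefix of $x$ and $y$. Define $b$ by $x'\bar b\preceq y$, so that $x'b\preceq xb$. The $I_k$-labels of $\phi(x')$ and $\phi(x)$ have the same coordinate $b$. This is trivial if $x'=x$. Otherwise it follows from the definition of $S_2^b$ when $k=2$, and both labels equal $(q_k,q_k)$ when $k\geq3$. By \eqref{label} at the node $\phi(x')$, we get $f_{\phi(y)}(z_{xb})=1$.
\end{proof}

The next theorem converts the survival bound into a prediction rule. An expected depth is used as a potential in a similar way in \cite{filmus}. For $V\subset\G$, denote $V_z=\{g\in V:g(z)=0\}$.

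\begin{theorem}\label{predictor}
Let $\G$ be a nonempty finite binary class with $\br(\G)\leq D$, and let $0<\alpha\leq1$. One can assign to each $V\subset\G$ a function $h_V$ in the convex hull of $\G$ with the following property. If some $f\in\G$ vanishes at $z_1,\dots,z_l$, and if $V^1=\G$ and $V^{t+1}=(V^t)_{z_t}$, then
$$\sum_{t=1}^lh_{V^t}(z_t)\leq\alpha l+C_D\,\alpha^{-D}\ln^{2D+3}(2/\alpha).$$
\end{theorem}

\begin{proof}
Identify points that $\G$ does not distinguish, so that $\Z$ is finite. Add a point $o$ at which all functions vanish. By Lemma \ref{basic}(a), this does not change $\br(\G)$. If no $P$ is admissible, the minimax theorem gives $h\leq\alpha$ in the convex hull, and we take $h_V=h$.

Otherwise, consider the first $t\geq0$ such that no member of $V$ vanishes at all of $Z_1,\dots,Z_t$. Let $\tau(V)$ be the supremum of its expectation over processes with admissible kernels. Theorem \ref{survival}, applied to successive stretches of $n_0$ steps, gives $\tau(V)\leq\tau(\G)\leq2n_0$.

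Let $V\neq\emptyset$ and $\psi(z)=\tau(V)-\tau(V_z)\geq0$. By starting with an admissible $P$ and continuing almost optimally, we see that $P\psi\geq1$. Now let $P$ be arbitrary, and put $a=\min_{g\in\G}Pg$. If $a>\alpha$, then $(\alpha/a)P+(1-\alpha/a)\delta_o$ is admissible, where $\delta_o$ is the point mass at $o$. Since $\psi(o)=0$, we get $\alpha P\psi\geq a$. Hence, for every $P$,
$$\min_{g\in\G}P(g-\alpha\psi)\leq\alpha.$$
By the minimax theorem, some $h_V$ in the convex hull satisfies $h_V\leq\alpha+\alpha\psi$ everywhere. Let $h_\emptyset$ be any member of $\G$. Along the given sequence every $V^t$ contains $f$, so the sum telescopes to at most $\alpha l+2\alpha n_0$. We conclude by \eqref{n0}.
\end{proof}

We now allow arbitrary losses. We simulate the rule by a family of experts, as in \cite{bps,raman}, but run it on random subsamples of different sizes and chain the results \cite{dudley}. The rule approximates $f$ from one side only. However, if it falls well below $f$ at some scale, it has a smaller loss than $f$, and the chain can stop there. From here on, the notation of Section \ref{secalg} is no longer in force.

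\begin{theorem}\label{chain}
Let $n\geq3$, and let $(\G_k)$ be a family of at most $n+1$ nonempty finite binary classes of measurable functions, each with $\br(\G_k)\leq D$. Let $Z_1,\dots,Z_n$ have arbitrary kernels $P_t$. Let an index $k$ and a function $f\in\G_k$ be chosen measurably from the sample. Let $\mathbf E$ denote expectation conditional on an event that is determined by the sample and has probability at least $\beta>0$. Then
$$\mathbf E\sum_{t=1}^n\Big(\min_{g\in\G_k}P_tg-f(Z_t)\Big)\leq C_D\,n^{D/(D+1)}\ln^4n+27\sqrt{n\ln(1/\beta)}.$$
\end{theorem}

\begin{proof}
Denote the left side by $\Gamma$. Put $L=\ln(e^2(n+1)/\beta)$ and $\eta_j=2^j\sqrt{L/n}$. If $\eta_0>1/4$, then $\Gamma\leq n\leq4\sqrt{nL}$, which suffices. Otherwise, let $J\geq0$ satisfy $1/8<\eta_J\leq1/4$. For $1\leq j\leq J$, set
$$\rho_j=\frac{\eta_j^2}{2\ln n},\qquad\alpha_j=\min\big\{1,(\eta_j^2n)^{-1/(D+1)}\ln^3n\big\}.$$
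Let $\xi_t^j$ be independent Bernoulli variables with mean $\rho_j$, independent of the sample.

\emph{Step 1: experts.} For each $j\geq1$, each index $k'$ and each $S\subset\{1,\dots,n\}$, define an expert. It starts with $V=\G_{k'}$. At time $t$ it announces the function $h_V$ of Theorem \ref{predictor} for $\G_{k'}$ and $\alpha_j$. If $\xi_t^j=1$, it then computes the bit $\mathbf 1\{h_V(Z_t)>1/2\}$, flips the bit if $t\in S$, and replaces $V$ by $V_{Z_t}$ if the result is $0$.

For $k'=k$, there is a unique $S_j\subset\{t:\xi_t^j=1\}$ for which each resulting bit equals $f(Z_t)$. Let $h_t^j$ be the functions announced by this expert. Put also $h_t^0\equiv1$ and $S_0=\emptyset$. Denote
$$u_j=\mathbf E\sum_t\big(h_t^j(Z_t)-f(Z_t)\big)^+,\qquad v_j=\mathbf E\sum_t\big(f(Z_t)-h_t^j(Z_t)\big)^+,$$
$$r_j=u_j+v_j,\qquad X_j=\mathbf E\sum_t\big(P_th_t^j-h_t^j(Z_t)\big).$$
Since $P_th_t^j\geq\min_{g\in\G_k}P_tg$, we have that
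\begin{equation}\label{gamma}
\Gamma\leq X_j+u_j-v_j,\qquad0\leq j\leq J.
\end{equation}

Given the sample, $h_t^j$ depends only on $\xi_1^j,\dots,\xi_{t-1}^j$. Hence inserting the factor $\xi_t^j$ in the sums defining $u_j$ and $v_j$ multiplies them by $\rho_j$. As $t\in S_j$ implies $|h_t^j(Z_t)-f(Z_t)|\geq1/2$, it follows that
\begin{equation}\label{size}
\mathbf E|S_j|\,\ln n\leq\eta_j^2r_j.
\end{equation}
Theorem \ref{predictor}, applied to the times with $\xi_t^j=1$ and $f(Z_t)=0$, gives
$$\rho_ju_j\leq\alpha_j\rho_jn+C_D\alpha_j^{-D}\ln^{2D+3}n.$$
If $\alpha_j<1$, then $\alpha_j^{-D}\eta_j^{-2}=\alpha_jn/\ln^{3D+3}n$, and so $u_j\leq C_D\alpha_jn$. This bound is trivial if $\alpha_j=1$. Since $D\geq1$ and $\eta_j\leq1$, we obtain
\begin{equation}\label{uj}
\eta_0u_0\leq\sqrt{nL},\qquad\eta_ju_j\leq C_D\,n^{D/(D+1)}\ln^3n\quad(1\leq j\leq J).
\end{equation}

\emph{Step 2: one link.} Fix all the $\xi$'s and a triple $(k',S,S')$. Let $\varphi_t$ be the difference of the functions announced at time $t$ by the experts $(j,k',S)$ and $(j-1,k',S')$, where every expert of scale $0$ announces $1$. Then $|\varphi_t|\leq1$, and $\varphi_t$ is determined by $Z_1,\dots,Z_{t-1}$. Since $e^{x-x^2}\leq1+x$ for $|x|\leq1/2$, the variable
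$$\exp\sum_t\Big(\eta_j\big(P_t\varphi_t-\varphi_t(Z_t)\big)-\eta_j^2\varphi_t(Z_t)^2\Big)$$
has unconditional mean at most $1$. Sum these variables over all triples, with weights $n^{-|S|-|S'|}$. The weights add up to at most $e^2(n+1)$, so the sum has $\mathbf E$-mean at most $e^L$. Keep only the term $(k,S_j,S_{j-1})$, for which $\mathbf E\sum_t\varphi_t(Z_t)^2\leq r_j+r_{j-1}$. By Jensen's inequality and \eqref{size},
\begin{equation}\label{link}
X_j-X_{j-1}\leq2\eta_j(r_j+r_{j-1})+L/\eta_j.
\end{equation}

\emph{Step 3: stopping.} Let $i$ be the first index with $v_i>2u_i$, or $i=J$ if there is none. Then $r_j\leq3u_j$ for $j<i$. Since $X_0=0$ and $\eta_i\leq1/4$, summing \eqref{link} gives
$$X_i\leq18\sum_{j=0}^i\eta_ju_j+\frac{v_i}2+\sqrt{nL}.$$
Moreover, $u_i-v_i/2$ is either negative or at most $u_J\leq8\eta_Ju_J$. By \eqref{gamma},
$$\Gamma\leq26\sum_{j=0}^J\eta_ju_j+\sqrt{nL}.$$
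The theorem follows from \eqref{uj} and $J\leq\log_2n$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under \textbf{(H1)} and \textbf{(H2)}, for every $\PP$, every $Q\in\QQ(\PP)$, $n\geq3$ and $0<\beta<1$, the deviation \eqref{dev} satisfies
$$Q\big(\Delta_n>\varepsilon(n,\beta)\big)\leq\beta,\qquad\text{where}\quad\varepsilon(n,\beta)=C_D\,\frac{\ln^4n}{n^{1/(D+1)}}+27\sqrt{\frac{\ln(1/\beta)}n}.$$
\end{theorem}

\begin{proof}
By monotone convergence, we may assume that $\F$ is finite. Let $f$ attain the supremum in \eqref{dev}, with ties broken by a fixed order, and put $k=\lfloor n\lmu(f)\rfloor$. Adjoin independent uniform variables $U_t$ on $[0,1]$. For $0\leq i\leq n$, let $\G_i$ consist of the functions $\mathbf 1\{g(z)>a\}$ with $g\in\F$ and $\lmu(g)\geq i/n$, and omit the empty classes. By Lemma \ref{basic}(b), Theorem \ref{chain} applies to the process $(Z_t,U_t)$.

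Every member of $\G_k$ has mean at least $k/n\geq\lmu(f)-1/n$ under each kernel of this process. Given $Z_1,\dots,Z_n$, the mean of $\mathbf 1\{f(Z_t)>U_t\}$ is $f(Z_t)$. So, after absorbing $1/n$ into the constant, the conditional mean of $\Delta_n$ is at most $\varepsilon(n,\beta)$ on every event of probability at least $\beta$ that is determined by $Z_1,\dots,Z_n$. Hence $\{\Delta_n>\varepsilon(n,\beta)\}$ is not such an event.
\end{proof}

\begin{remark}
Suppose that a binary class has a branching tree of depth $n$. Let $\PP$ consist of the uniform laws on the pairs $\{z_{v0},z_{v1}\}$, and let the process walk down the tree. The leaf reached has training loss $0$ and $\lmu\geq1/2$. Thus the worst-case deviation of a binary class either stays at least $1/2$ or decays at least as fast as a power of $n$. Rates such as $1/\ln n$ do not occur.
\end{remark}

The next theorem states that the exponent is optimal. The construction splits a prefix into blocks of geometric sizes, as in the data structures of Bentley and Saxe \cite{bs}.

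\begin{theorem}\label{lower}
For each $D\geq1$, there is a countable binary class $\F_D$ with $\br(\F_D)\leq D$ and VC dimension at most $2$ that has the following property. For every $n$, there are a finite $\PP$ and $Q\in\QQ(\PP)$ such that $\lmu=\umu$ on $\F_D$ and, with probability at least $1/2$, some $f\in\F_D$ satisfies
$$f(Z_1)=\dots=f(Z_n)=0,\qquad\lmu(f)\geq\frac1{4D\,n^{1/(D+1)}}.$$
\end{theorem}

\begin{proof}
\emph{The class.} For $k\geq2$, a \emph{$k$-interval} is an integer interval $(ik^j,(i+1)k^j]\subset(0,k^D]$ with $0\leq j<D$. The space $\Z$ consists of a point $o$ and all triples $(k,a,u)$, where $u$ is a binary word and $(a,|u|]$ is a $k$-interval. For $k\geq2$ and $w\in\{0,1\}^{k^D}$, put
$$f_{k,w}(k,a,u)=\mathbf 1\{w\text{ and }u\text{ agree in the first }a\text{ letters, and }u\not\preceq w\},$$
and let $f_{k,w}$ vanish at all other points. Let $\F_D$ consist of these functions.

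Any two of the sets $\{f_{k,w}:u\preceq w\}$, indexed by $(k,u)$, are nested or disjoint. The functions equal to $1$ at a given point form a difference of two such sets. Six such sets cut $\F_D$ into at most seven parts, so no three points are shattered.

\emph{The dimension.} Consider a branching tree of depth $e\geq1$, and let $\Lambda$ be its set of functions. By the zero set of a point, we mean the set of members of $\Lambda$ vanishing there. The zero sets of siblings are nonempty and disjoint. Along a path, the zero sets all contain the function at the final leaf. They are distinct, because each excludes the leaves below its sibling, which the earlier ones contain.

Suppose that $\Lambda$ involves more than one value of $k$. By (B2), there are exactly two, and each pair of siblings has one point for each. Their zero sets must be the two corresponding parts of $\Lambda$. Hence $e=1$.

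Suppose now that there is one value of $k$, and identify $\Lambda$ with a set of words. Let $p$ be the first position at which they are not all equal. Call a set special if it has the form $\{w\in\Lambda:u\preceq w\}$, where $|u|$ is the right endpoint of one of the $D$ $k$-intervals containing $p$. By Lemma \ref{basic}(a), each point of the tree has the form $(k,a,u)$ with $|u|\geq p$. If $a<p$, its zero set is special. If $a\geq p$, its zero set contains one of the two special sets $\{w_p=0\}$ and $\{w_p=1\}$. If both siblings are of the second kind, disjointness forces their zero sets to equal these two sets. So there is a path on which all zero sets are special. At most $D$ special sets contain its final leaf, and hence $e\leq D$.

\emph{The process.} Take $k=\lceil(4n)^{1/(D+1)}\rceil$ and $q=Dk+1\leq4Dn^{1/(D+1)}$. Let $|v|<k^D$. The base-$k$ expansion of $|v|$ partitions $(0,|v|]$ into at most $D(k-1)$ $k$-intervals $(a,a']$. For each of them, list the point $(k,a,v_1\cdots v_{a'})$. Add the two points $(k,|v|,v0)$ and $(k,|v|,v1)$. Every $f_{k,w}$ equals $1$ at exactly one listed point. Let $P_v$ give mass $1/q$ to each listed point and the remaining mass to $o$, and let $\PP=\{P_v\}$. Then $P_vf_{k,w}=1/q$ for all $v$ and $w$, and all other members of $\F_D$ have mean $0$.

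Start from the empty word. When the current word is $v$, sample from $P_v$, and move to $vb$ if the sample is $(k,|v|,vb)$. After $k^D$ moves, use $P_\emptyset$ forever. The expected number of moves in $n$ steps is at most $2n/q\leq k^D/2$. So with probability at least $1/2$ there are fewer than $k^D$ moves. In that case $f_{k,w}$ vanishes on the whole sample for every $w$ extending the final word.
\end{proof}

We return to problem \eqref{maxmean}. Suppose that the sample of group $j$ has a law in $\QQ(\PP_j)$, with lower and upper means $\lmu_j$ and $\umu_j$. The groups may depend on each other in any way.

\begin{theorem}\label{learning}
Under \textbf{(H1)} and \textbf{(H2)}, let all $n_j\geq3$ and $\varepsilon=\max_j\varepsilon(n_j,\beta/(2N))$. With probability at least $1-\beta$, every minimizer $\hat f$ of \eqref{maxmean} satisfies
$$\max_j\lmu_j(\hat f)\leq\Phi(\hat f)+\varepsilon\leq\inf_{f\in\F}\max_j\umu_j(f)+2\varepsilon.$$
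The exponent $1/(D+1)$ cannot be improved, even for the squared loss with $N=1$ and $\lmu_1=\umu_1$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} in each group, the first inequality fails with probability at most $\beta/2$. Choose $f^*$ within $\varepsilon/2$ of the infimum. By the Azuma--Hoeffding inequality, $\Phi(f^*)\leq\max_j\umu_j(f^*)+\varepsilon/2$ except with probability $\beta/2$. This gives the second inequality.

For the last claim, use $\F_D$ as the class of regression functions, with all responses equal to $0$. The loss class is again $\F_D$. The function in Theorem \ref{lower} minimizes the training loss, whereas the smallest risk is $0$.
\end{proof}

Finally, a finite class $\F$ on a finite set $\Z$ defines a repeated game. In round $t$, a player chooses a mixture $h_t$ of members of $\F$, and then an opponent chooses $z_t$. The regret is $\sum_th_t(z_t)-\min_{f\in\F}\sum_tf(z_t)$.

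\begin{theorem}
For $D\geq1$ and $n\geq3$, the supremum of the minimax regret in $n$ rounds, over all finite games with losses in $[0,1]$ and branching dimension at most $D$, lies between $n^{D/(D+1)}/(8D)$ and $C_D\,n^{D/(D+1)}\ln^4n$.
\end{theorem}

\begin{proof}
By the duality theorem of \cite{aabr}, the minimax regret equals the supremum, over all processes, of the expectation of $\sum_t\min_{g\in\F}P_tg-\min_{f\in\F}\sum_tf(Z_t)$. The upper bound follows from Theorem \ref{chain} with one class and $\beta=1$, after adjoining the variables $U_t$ as before. For the lower bound, take the functions $f_{k,w}$ with the value of $k$ and the process from Theorem \ref{lower}, but sample only $o$ after $k^D$ moves. Some function then always has total loss $0$. With probability at least $1/2$, we have $\min_gP_tg=1/q$ in all $n$ rounds.
\end{proof}

\section{Conclusions}

In this paper, we have shown that the worst-case rate of uniform convergence under sublinear expectation, over classes of branching dimension at most $D\geq1$, is $n^{-1/(D+1)}$ up to a logarithmic factor. The same exponent governs max-mean learning and average regret. Particular classes can converge faster, and for real-valued classes finite branching dimension is only a sufficient condition for convergence. We do not know whether the logarithmic factor can be removed from Theorem \ref{main}, or whether a binary class can have an exponent in $(0,1/2)$ that is not the reciprocal of an integer.

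\begin{thebibliography}{99}

\bibitem{aabr} J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.

\bibitem{alon} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.

\bibitem{bps} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem{bs} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1, 1980.

\bibitem{dudley} R. M. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6, 1978.

\bibitem{fang} X. Fang, S. Peng, Q.-M. Shao and Y. Song. Limit theorems with rate of convergence under sublinear expectations. \emph{Bernoulli}, 25, 2019.

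\bibitem{filmus} Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, 2023.

\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem{hw} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry}, 2, 1987.

\bibitem{hu} M. Hu, X. Li and X. Li. A note on the convergence rate of Peng's law of large numbers under sublinear expectations. arXiv:2107.02465, 2021.

\bibitem{jin} H. Jin and S. Peng. Optimal unbiased estimation for maximal distribution. arXiv:1611.07994, 2016.

\bibitem{ls} L. Lov\'asz and B. Szegedy. Regularity partitions and the topology of graphons. In \emph{An Irregular Mind}. Springer, 2010.

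\bibitem{peng} S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem{rst} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.

\bibitem{raman} V. Raman, U. Subedi and A. Tewari. Online learning with set-valued feedback. arXiv:2306.06247, 2023.

\bibitem{shelah} S. Shelah. Simple unstable theories. \emph{Annals of Mathematical Logic}, 19, 1980.

\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16, 1971.

\bibitem{xu2019} Q. Xu and X. Xuan. Nonlinear regression without i.i.d. assumption. \emph{Probability, Uncertainty and Quantitative Risk}, 4, 2019.

\bibitem{xu2025} Q. Xu and X. Xuan. A robust algorithm for non-IID machine learning problems with convergence analysis. arXiv preprint, July 2025.

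\end{thebibliography}

\end{document}
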